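# Replica formulas for Bayesian inference from quantum states

Claude

*Autonomous unpublished manuscript*

**Abstract.** The validity of replica formulas in Bayesian inference is usually traced to the Bayes rule. We show that such formulas survive when the data are quantum states, for which no posterior distribution exists. Each entry of a symmetric rank-one matrix or tensor is encoded in a noisy quantum system. We prove a variational formula for the limiting Holevo information, for every bounded prior, every tensor order and every smooth finite-dimensional encoding of full rank. The order parameter is a function of a real variable. For commuting states it is constant, and the classical formulas are recovered. We deduce the optimal estimation error and the exact threshold for weak recovery of a binary spike in a matrix. The usual quantum Fisher information gives this threshold only for separate measurements. If the encoding is noncommutative to first order, a collective measurement succeeds at a strictly lower signal-to-noise ratio, and the gain can be arbitrarily large.

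## 1 Introduction

The mutual information of many high-dimensional inference problems is given by a *replica formula*, an optimisation that involves only a scalar denoising problem. For symmetric rank-one matrices and tensors such formulas were proved in [1–5]. These proofs draw on Guerra–Toninelli interpolation [6], message passing, spatial coupling and the Aizenman–Sims–Starr scheme [7]. Barbier and Macris [8] then found a unified argument, the adaptive interpolation method. By channel universality [2, 9], any smooth entrywise noise enters the answer only through its Fisher information. Hamilton–Jacobi methods have since covered general finite-rank tensor models [10, 11]; see also [12].

The reason offered in [8] for the exactness of these formulas is the Bayes rule. It gives the Nishimori identities, which force the overlap to concentrate. This explanation does not apply when the data are quantum states, as in optical communication and sensing. There is then no posterior and no Gibbs measure. Measuring one system at a time produces a classical problem, but may destroy information.

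Little is known about this setting. Belief propagation with quantum messages [13] has been analysed for sparse codes over pure-state channels [14], where a duality relates it to classical reconstruction on trees [15]. Miao [16] showed that entangled measurements can be necessary for reading long-range spin correlations from qubits attached to the edges of a graph. To our knowledge, no replica formula has been proved or proposed for spiked models with quantum observations.

We prove such a formula in the whole phase diagram (Theorem 1). The noise now enters through a function $\Lambda(\tau)$, and the overlap becomes a function $q(\tau)$. Theorem 2 gives the optimal error. Theorem 3 shows that a binary spike in a matrix can be weakly recovered exactly when $\Lambda(0)>1$, whereas separate measurements require $\int\Lambda(\tau)\,d\tau/\cosh\pi\tau>1$. The latter integral is the usual quantum Fisher information. It cannot be improved by collective measurements when a single parameter is estimated [17], so the gap is an effect of the many-parameter structure.

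Two difficulties arise. The first is overlap concentration without a posterior. We reveal a vanishing fraction of the signal, as in [18], and replace resampling from the posterior by the recovery maps of [19, 20]. As in [8], the disorder fluctuations are controlled by concentration of the free energy, which is here an operator.

The second difficulty is that $\Lambda$ changes sign, so the remainders in the sum rule of [8] have no definite sign. We use an order on overlaps in place of convexity. Overlaps at different numbers of revealed components are ordered, which yields a differential inequality for the averaged free energy. A maximum principle then compares this free energy with the replica prediction. Comparison arguments for non-convex inference appear in [21], and a secant direction like ours is used in [12]. The decrease of a potential along ordered iterations is familiar from coding theory [22]; see also [23].

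Section 2 states and proves the formula, assuming some lemmas. Sections 3 and 4 give the two applications. Sections 5 and 6 prove the concentration results, and the appendices contain the remaining lemmas. The computational cost of the measurements is not considered.

## 2 The replica formula for quantum observations: Main ideas

Quantum systems are finite-dimensional. We write $H$ for von Neumann entropy and $D$ for relative entropy. An *observation* $B$ of a random variable $\mathbf X$ is a family of density matrices $\rho(\mathbf X)$. Its Holevo information is
$$I(\mathbf X;B)=H(\mathbb E\rho(\mathbf X))-\mathbb EH(\rho(\mathbf X)).$$
Juxtaposition $BC$ means the tensor product of the states given $\mathbf X$. Finite classical data are observations with diagonal states. We use the chain rule and data processing freely. The letter $\kappa$ denotes a continuous increasing function with $\kappa(0)=0$, which may change from one statement to another.

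### 2.1 Symmetric rank-one matrix and tensor estimation: Setting and main result

A *probe* is a $C^2$ curve $\theta\mapsto\sigma(\theta)$ of density matrices, defined near $0$, with $\sigma:=\sigma(0)>0$. With $\delta:=\sigma'(0)$, its *kernel* is
$$\Lambda(\tau):=\operatorname{tr}\big[\delta\,\sigma^{-1/2+i\tau}\,\delta\,\sigma^{-1/2-i\tau}\big],\qquad\tau\in\mathbb R.$$

Let $X_1,\dots,X_n$ be i.i.d. with law $P_0$ supported in $[-M,M]$, and let $v:=\mathbb EX_1^2$. Fix $p\ge2$. For a set $e$ of indices, $X_e$ is the product $\prod_{i\in e}X_i$ and $\mathbf X_e$ is the subvector. The statistician receives the observation
$$B_n:\qquad\bigotimes_{|e|=p}\sigma\big(\sqrt{\gamma_n}\,X_e\big),\qquad\gamma_n:=\frac{(p-1)!}{n^{p-1}}.\tag{1}$$

For an observation $B$ and a bounded function $g$ of the signal, put $\rho:=\mathbb E\rho(\mathbf X)$ and $\rho_g:=\mathbb E[g\,\rho(\mathbf X)]$. Powers of $\rho$ are taken on its support. Define the *overlaps*
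$$q_{g,g'}(B)(\tau):=\operatorname{tr}\big[\rho_g^*\,\rho^{-1/2+i\tau}\rho_{g'}\,\rho^{-1/2-i\tau}\big],\qquad q_g:=q_{g,g}.$$
Functions $g$ are real unless stated otherwise. To interpret the overlap, perform the measurement
$$\mathbb P(d\mathbf x)\,\rho^{-1/2+i\tau}\rho(\mathbf x)\,\rho^{-1/2-i\tau},\tag{2}$$
which at $\tau=0$ is the pretty good measurement [24]. Its outcome $\mathbf X'$ has the law of $\mathbf X$, and $q_g(\tau)=\mathbb E[g(\mathbf X)g(\mathbf X')]$. For commuting states, $\mathbf X'$ is a sample from the posterior.

Let $c_\omega(\tau):=\cos\omega\tau$. Kernels and overlaps $q_g$ belong to the cone $\mathcal C$ of functions $R=\int c_\omega\,r(d\omega)$, where $r$ is a positive measure on $[0,\infty)$ with finite *mass*
$$\mu(R):=\int\cosh(\omega/2)\,r(d\omega).$$
This cone is closed under sums and products, and $\mu$ is additive and multiplicative. Let $\mathcal C_0$ be the subcone where $r$ has finite support. Brackets denote the following probability average over $\tau$:
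$$\langle R\rangle:=\int R(\tau)\,\frac{\pi\,d\tau}{2\cosh^2\pi\tau},\qquad\|R\|:=\langle|R|\rangle.$$

Every $R\in\mathcal C_0$ is the kernel of a probe $\sigma+\theta\delta$, for instance a direct sum of qubits. Let $G_N(R,g)$ consist of $N$ systems in the state $\sigma+g\delta/\sqrt N$. The *Gaussian channel* $G(R,g)$ stands for the limit $N\to\infty$ of informations and overlaps, extended to $R\in\mathcal C$ by continuity. Lemma 3 justifies this definition. For a scalar $X\sim P_0$, set
$$f_{\rm den}(R):=I(X;G(R,X))-\tfrac v2\langle R\rangle,\qquad\mathsf q(R):=q_X(G(R,X)).$$
The *replica symmetric (RS) potential* and its set of fixed points are
$$f_{\rm RS}(q;\Lambda):=\frac{p-1}{2p}\langle\Lambda q^p\rangle+f_{\rm den}(\Lambda q^{p-1}),\qquad\Gamma(\Lambda):=\{q\in\mathcal C:\ q=\mathsf q(\Lambda q^{p-1})\}.$$

**Theorem 1 (RS formula for quantum observations).** *For any $P_0$ with bounded support, any $p\ge2$ and any probe with kernel $\Lambda$, the model (1) satisfies*
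$$\lim_{n\to\infty}\frac1nI(\mathbf X;B_n)=\frac{v^p}{2p}\langle\Lambda\rangle+\phi(\Lambda),\qquad\phi(\Lambda):=\min_{q\in\Gamma(\Lambda)}f_{\rm RS}(q;\Lambda).$$

*Proof.* Combine (7) with Propositions 1 and 2. ∎

For $p=2$ the limit reads
$$\min_{q\in\Gamma(\Lambda)}\Big\{I(X;G(\Lambda q,X))+\tfrac14\langle\Lambda(v-q)^2\rangle\Big\}.$$

**Remark 1 (Commuting states).** If the states commute, $\Lambda$ is a constant $1/\Delta$, the classical Fisher information. The minimiser constructed in Section 2.6 is then constant, and we recover the formulas of Theorems 1 and 2 of [8].

**Remark 2 (Channel universality).** The encoding matters only through $\Lambda$. By quantum local asymptotic normality [25], $G(\lambda c_\omega,g)$ with $\omega>0$ describes a bosonic mode at inverse temperature $\omega$, displaced proportionally to $g$. The proofs do not use this interpretation.

### 2.2 Overlaps and Gaussian channels

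For a bounded function $d$, let
$$\hat d(u):=\int\frac{d(\tau)e^{iu\tau}}{\cosh\pi\tau}\,d\tau.$$
For real even functions, write $d\preceq d'$ if $\hat d\le\hat d'$ everywhere. Since $\hat1(u)=1/\cosh(u/2)$,
$$\hat c_\omega(u)=\tfrac12\big[\hat1(u+\omega)+\hat1(u-\omega)\big]=\frac{\cosh(\omega/2)\,\hat1(u)}{1+\sinh^2(\omega/2)/\cosh^2(u/2)}.$$
Hence, viewing numbers as constant functions,
$$0\preceq\hat R(0)\preceq R\preceq\mu(R)\qquad(R\in\mathcal C).\tag{3}$$
Multiplication by $c_\omega$ averages two translates of $\hat d$. This fact and Plancherel's identity give
$$d,d'\succeq0,\ V\in\mathcal C\quad\Longrightarrow\quad Vd\succeq0\quad\text{and}\quad\langle dd'\rangle=\tfrac14\int\hat d\,\hat d'\,du\ge0.\tag{4}$$

We often use the following *compactness principle*, a consequence of Arzelà–Ascoli and Fourier uniqueness. For a uniformly bounded, uniformly Lipschitz sequence $d_k$, convergence to zero in $\|\cdot\|$ is equivalent to locally uniform convergence, and to pointwise convergence of $\hat d_k$. For even functions it is also equivalent to $\langle c_\omega d_k\rangle\to0$ for every $\omega$. Each set $\{R\in\mathcal C:\mu(R)\le A\}$ is uniformly bounded and Lipschitz, and it is compact by tightness of the measures $r$.

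The next four lemmas are proved in the appendices.

**Lemma 1 (Data processing).**

*(a) We have $q_g\in\mathcal C$ and $\mu(q_g)\le\mathbb Eg^2$. The function $q_{g,g'}$ and its derivative are bounded by $2\|g\|_\infty\|g'\|_\infty$.*

*(b) If $B'$ is obtained from $B$ by a quantum channel, then for each $u$ the Hermitian form $\hat q_{g,g'}(B)(u)-\hat q_{g,g'}(B')(u)$ on complex functions is positive semidefinite. In particular $q_g(B')\preceq q_g(B)$.*

The following takes the place of the I-MMSE relation [26].

**Lemma 2 (Adding one weak probe).** *Let $C$ be the observation $\sigma(\epsilon g)$, for a probe with kernel $\Lambda$. Then*
$$D(\rho_{BC}\|\rho_B\otimes\sigma)=\tfrac{\epsilon^2}2\langle\Lambda q_g(B)\rangle+O(\epsilon^3),$$
$$I(\mathbf X;C|B)=\tfrac{\epsilon^2}2\langle\Lambda(\mathbb Eg^2-q_g(B))\rangle+O(\epsilon^3).$$
*The constants depend only on the probe and a bound on $|g|$. For any observation $C'$,*
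$$\|q_g(BC')-q_g(B)\|\le\kappa\big(I(g;C'|B)\big),\tag{5}$$
*where $\kappa$ depends only on the bound on $|g|$.*

**Lemma 3 (Gaussian channels).** *Let $\tilde B=B\prod_\alpha G(R_\alpha,g_\alpha)$ be a finite product, with all functions bounded by $b$.*

*(a) The quantities $I(\mathbf X;\tilde B)$ and $q_g(\tilde B)$ are well defined. They are jointly continuous in the kernels, on sets of bounded mass, and in the functions, for the sup norm. Replacing one factor $G(R,g)$ by $G(R',g')$ changes the information by at most*
$$b^2\|R-R'\|+2bR(0)\|g-g'\|_\infty.$$
*A pair $G(R,g)G(R',g)$ can be replaced by $G(R+R',g)$.*

*(b) Fix $V\in\mathcal C_0$. Adding $G(hV,g)$, or adding $\sigma(\sqrt h\,g)$ for a fixed probe with kernel $V$, increases the information by $\frac h2\langle V(\mathbb Eg^2-q_g(\tilde B))\rangle+o(h)$, uniformly in $\tilde B$.*

*(c) When the kernels move along segments in $\mathcal C$, the information is $C^1$, with derivative $\frac12\sum_\alpha\langle\dot R_\alpha(\mathbb Eg_\alpha^2-q_{g_\alpha}(\tilde B))\rangle$.*

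Conditional mutual informations between observations are linear combinations of Holevo informations. They are therefore defined for Gaussian channels too, and the information inequalities, the overlap order and (5) pass to the limit.

**Lemma 4 (Monotonicity of the scalar channel).** *If $R,R'\in\mathcal C$ and $R\preceq R'$, then $\mathsf q(R)\preceq\mathsf q(R')$.*

### 2.3 The $(t,R)$–interpolating model

Suppose $B$ consists of Gaussian channels $G(R_\alpha,g_\alpha)$ and some revealed components of $\mathbf X$. Its *free energy*, and the derivative of the latter along segments, are
$$\mathcal F(B):=I(\mathbf X;B)-\tfrac12\sum_\alpha\langle R_\alpha\rangle\mathbb Eg_\alpha^2,\qquad\dot{\mathcal F}=-\tfrac12\sum_\alpha\langle\dot R_\alpha\,q_{g_\alpha}(B)\rangle.\tag{6}$$
Put $f_n:=\frac1n\mathcal F\big(\prod_{|e|=p}G(\gamma_n\Lambda,X_e)\big)$. By Lemma 3(b), replacing one probe of (1) by a Gaussian channel costs $o(\gamma_n)$. Since $\gamma_n\binom np\sim n/p$,
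$$\tfrac1nI(\mathbf X;B_n)=\tfrac{v^p}{2p}\langle\Lambda\rangle+f_n+o(1).\tag{7}$$
In the rest of Section 2, $\Lambda$ may be any element of $\mathcal C$.

We can round the signal to a finite subset of $[-M,M]$. By Lemma 3(a), for each $\epsilon>0$ any sufficiently fine rounding satisfies, for all $n$ and $R$,
$$|f_n-f_n^{\rm round}|\le\epsilon,\qquad|f_{\rm den}(R)-f^{\rm round}_{\rm den}(R)|\le\epsilon\mu(R).\tag{8}$$
Until the end of Section 2.4, assume that $P_0$ has finite support.

Let $L:=\lceil n^{3/4}\rceil$. For $t\in[0,1]$, $R\in\mathcal C$ and $\ell\ge0$, the *interpolating observation* is
$$B^{(\ell)}(t,R):=(X_1,\dots,X_\ell)\prod_{|e|=p}G(t\gamma_n\Lambda,X_e)\prod_{i\le n}G(R,X_i).$$
Define
$$\bar f_n(t,R):=\frac1{nL}\sum_{\ell<L}\mathcal F(B^{(\ell)}),\qquad q_\ell:=q_{X_n}(B^{(\ell)}),\qquad\bar q:=\frac1L\sum_{\ell<L}q_\ell.$$
Revealing the components adds between $0$ and $O(L)$ to the information. By (4) and (6), $\bar f_n$ is nonincreasing in $t$. Hence, uniformly in $t$ and $R$,
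$$\bar f_n(1,0)\ge f_n,\qquad\bar f_n(0,0)\ge0,\qquad\bar f_n(t,R)\le f_{\rm den}(R)+o(1).\tag{9}$$

### 2.4 Free energy change along the interpolation

An observation as in (6) has *load at most $A$* if, for every $i$, the sum of $\mu(R_\alpha)\|g_\alpha\|_\infty^2$ over the channels that depend on $X_i$ is at most $A$. The next lemma is proved in Section 5.

**Lemma 5 (Overlap concentration).** *Let $B$ have load at most $A$. Let $U,S$ be disjoint sets of unrevealed indices, with $|U|\le p$ and $|S|=m$. Suppose that*
$$I(\mathbf X_U;\mathbf X_S|B)\le\eta,\qquad\max_{j\in S}I(X_j;\mathbf X_{S\setminus j}|B)\le\eta,\qquad\sqrt n/m\le\eta.$$
*Then, with $\kappa$ depending only on $A$, $p$ and $P_0$,*
$$\Big\|\frac1m\sum_{j\in S}\big(q_{X_UX_j}(B)-q_{X_U}(B)\,q_{X_j}(B)\big)\Big\|\le\kappa(\eta).$$

For an exchangeable observation and $|U|=1$, the conclusion says that $\mathbf X\cdot\mathbf X'/n$ has small variance under the measurements (2), on average over $\tau$.

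To meet the hypotheses, take $m:=\lceil n^{2/3}\rceil$ and $S_\ell:=\{\ell+1,\dots,\ell+m\}$. For any observation $Z$, the numbers $a_\ell:=I(\mathbf X;Z|B^{(\ell)})$ lie in $[0,I(\mathbf X;Z)]$, and $I(Z;\mathbf X_{S_\ell}|B^{(\ell)})=a_\ell-a_{\ell+m}$. Therefore
$$\frac1L\sum_{\ell<L}I(Z;\mathbf X_{S_\ell}|B^{(\ell)})\le\frac mL\,I(\mathbf X;Z).\tag{10}$$

**Lemma 6 (Differential inequality).** *Uniformly for $t\in[0,1]$ and for $R,V\in\mathcal C$ of bounded mass,*
$$\partial_h\bar f_n(t,R+hV)\big|_{h=0}=-\tfrac12\langle V\bar q\rangle+o(1),\qquad\partial_t\bar f_n(t,R)\le-\tfrac1{2p}\langle\Lambda\bar q^{\,p}\rangle+o(1).$$

*Proof.* The unrevealed indices are exchangeable and $L=o(n)$, so (6) gives the first claim.

Apply (10) with $Z=(X_{n-p+1},\dots,X_n)$. By exchangeability, $I(Z;\mathbf X_{S_\ell}|B^{(\ell)})$ bounds both informations in Lemma 5. Induction on the number of factors then shows that $\|q_{X_e}(B^{(\ell)})-q_\ell^p\|$ tends to zero on average over $\ell$, for every unrevealed $p$-set $e$. Thus
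$$\partial_t\bar f_n=-\tfrac1{2p}\big\langle\Lambda\,\overline{q^p}\big\rangle+o(1),$$
where the bar is the average over $\ell$. By Lemma 1(b), $q_0\preceq q_1\preceq\cdots$. For $1\le k<p$,
$$\big\langle\Lambda\bar q^{\,p-k-1}\big(\overline{q^{k+1}}-\overline{q^k}\,\bar q\big)\big\rangle=\frac1{L^2}\sum_{\ell'<\ell}\big\langle\Lambda\bar q^{\,p-k-1}(q_\ell-q_{\ell'})(q_\ell^k-q_{\ell'}^k)\big\rangle.$$
Each summand has the form $\langle Wd^2\rangle$ with $W\in\mathcal C$ and $d\succeq0$, so it is nonnegative by (4). Summing over $k$ gives $\langle\Lambda\overline{q^p}\rangle\ge\langle\Lambda\bar q^{\,p}\rangle$. ∎

### 2.5 Upper bound

We return to a general bounded prior, and add a side channel to the RS prediction. Let
$$Tq:=\mathsf q(R+\Lambda q^{p-1}),\qquad f_{\rm RS}(q;\Lambda,R):=\tfrac{p-1}{2p}\langle\Lambda q^p\rangle+f_{\rm den}(R+\Lambda q^{p-1}),$$
and let $\phi(\Lambda,R)$ be the minimum of $f_{\rm RS}$ over the fixed points of $T$.

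**Lemma 7 (Ordered iterations).**

*(a) The minimum exists, and $\phi$ is lower semicontinuous on sets of bounded mass. If $q\in\mathcal C$ satisfies $Tq\succeq q$ or $Tq\preceq q$, then $\phi(\Lambda,R)\le f_{\rm RS}(q;\Lambda,R)$.*

*(b) Let $q$ be a minimiser at $(\Lambda,R)$, and let $\Lambda',R'\in\mathcal C$. If $\Lambda'-\Lambda$ and $R'-R$ are both $\succeq0$ or both $\preceq0$, then*
$$\phi(\Lambda',R')\le\phi(\Lambda,R)-\tfrac1{2p}\langle(\Lambda'-\Lambda)q^p\rangle-\tfrac12\langle(R'-R)q\rangle.$$

*Proof.* Let $W,W'\in\mathcal C$ be comparable, in either order. Integrating (6) along the segment between them, and using Lemma 4 and (4), gives
$$f_{\rm den}(W')\le f_{\rm den}(W)-\tfrac12\langle(W'-W)\,\mathsf q(W)\rangle.\tag{11}$$
The same two facts show that $T$ preserves the order. If $q':=Tq$ is comparable with $q$, then (11) gives
$$\begin{aligned}f_{\rm RS}(q')-f_{\rm RS}(q)&\le-\tfrac1{2p}\big\langle\Lambda\big(q'^p-pq^{p-1}q'+(p-1)q^p\big)\big\rangle\\&=-\tfrac1{2p}\Big\langle\Lambda(q'-q)^2\sum_{k=0}^{p-2}(k+1)q^kq'^{\,p-2-k}\Big\rangle\le0.\end{aligned}$$
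The iterates $T^kq$, $k\ge1$, are monotone and lie in the compact set $\{\mu\le v\}$. They converge to a fixed point whose potential is at most $f_{\rm RS}(q)$. Starting from $q=0$ shows that fixed points exist. The rest of (a) follows from compactness and continuity.

For (b), the kernels $W=R+\Lambda q^{p-1}$ and $W'=R'+\Lambda'q^{p-1}$ are comparable. Hence so are $\mathsf q(W)=q$ and $\mathsf q(W')$. Part (a) gives $\phi(\Lambda',R')\le f_{\rm RS}(q;\Lambda',R')$, and (11) gives the claim. ∎

**Proposition 1 (Upper bound).** *For $P_0$ with bounded support, $\limsup f_n\le\phi(\Lambda)$.*

*Proof.* Fix $\epsilon>0$. Build $\bar f_n$ from a rounded prior satisfying (8), and keep $\phi$ for the original prior. Put $A:=\mu(\Lambda)M^{2p-2}$ and
$$\Theta(t,R):=\bar f_n(t,R)-\phi(t\Lambda,R)-2\epsilon\mu(R)-(2A+1)\epsilon t.$$
By (6), $\phi(t\Lambda,R)\ge f_{\rm den}(R)-O(1)$. So (8) and (9) give $\Theta\le O(1)-\epsilon\mu(R)$, while $\Theta(0,0)\ge0$. Since $\Theta$ is upper semicontinuous on sets of bounded mass, it attains its maximum over $[0,1]\times\mathcal C$. At a maximiser $(t,R)$, the mass of $R$ is bounded independently of $n$.

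Let $q$ be a minimiser for $\phi(t\Lambda,R)$, and let $\bar q$ be the averaged overlap at $(t,R)$. Choose the direction
$$V:=\frac\Lambda p\sum_{k=0}^{p-1}q^k\bar q^{\,p-1-k}\in\mathcal C,$$
which has $\mu(V)\le A$ and $V(q-\bar q)=\frac1p\Lambda(q^p-\bar q^{\,p})$. From $\Theta(t,R+hV)\le\Theta(t,R)$ and Lemmas 6 and 7(b), letting $h\downarrow0$,
$$\tfrac1{2p}\langle\Lambda(q^p-\bar q^{\,p})\rangle\le2A\epsilon+o(1).$$
If $t>0$, the inequality $\Theta(t-h,R)\le\Theta(t,R)$ and the same lemmas give
$$\tfrac1{2p}\langle\Lambda(q^p-\bar q^{\,p})\rangle\ge(2A+1)\epsilon-o(1).$$
These bounds are incompatible for large $n$, so $t=0$. As $\phi(0,R)=f_{\rm den}(R)$, the maximum of $\Theta$ is at most $o(1)$, by (8) and (9). Evaluating $\Theta$ at $(1,0)$ gives $f_n\le\phi(\Lambda)+(2A+2)\epsilon+o(1)$. ∎

### 2.6 Lower bound

**Proposition 2 (Lower bound).** *For $P_0$ with bounded support, $\liminf f_n\ge\phi(\Lambda)$.*

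*Proof.* We use the scheme of [7]. Assume first that $P_0$ has finite support.

*The increment.* Let $n^{4/5}\le k<n$ and $\ell<L$. Consider components $X_0,X_1,\dots,X_k$. With $e,e'$ ranging over subsets of $\{1,\dots,k\}$ of sizes $p$ and $p-1$ respectively, define
$$B:=(X_1,\dots,X_\ell)\prod_eG(\gamma_{k+1}\Lambda,X_e),$$
$$C':=\prod_eG\big((\gamma_k-\gamma_{k+1})\Lambda,X_e\big),\qquad C'':=\prod_{e'}G(\gamma_{k+1}\Lambda,X_0X_{e'}).$$
Then $BC'$ and $BC''$ are the models of sizes $k$ and $k+1$ with $\ell$ revealed components. Moreover
$$\binom kp(\gamma_k-\gamma_{k+1})\to\frac{p-1}p,\qquad\binom k{p-1}\gamma_{k+1}\to1.\tag{12}$$
Thus the increments $\Delta_{k,\ell}:=\mathcal F(BC'')-\mathcal F(BC')$ are bounded. By telescoping, their average over $(k,\ell)$ is $f_n+o(1)$.

Let $Z:=(X_0,X_{k-p+1},\dots,X_k)\,C'C''$. By (12), $I(\mathbf X;Z)=O(1)$. The argument for (10) shows that $\eta_{k,\ell}:=I(Z;\mathbf X_{S_\ell}|B)$ has average $o(1)$. By Markov's inequality we can choose, for each $n$, a pair $(k,\ell)$ with
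$$\Delta_{k,\ell}\le f_n+o(1),\qquad\eta_{k,\ell}=o(1).$$
Pass to a subsequence along which $f_n\to\liminf f_n$ and $q_{X_k}(B)$ converges to some $q\in\mathcal C$.

*Factorisation.* Let $\tilde B$ be $B$ together with $C'$ and $C''$, each with its kernels scaled by a factor in $[0,1]$, and a channel $G(W,X_0)$ of bounded mass. All the added data can be generated from $Z$. By the chain rule and exchangeability, $\eta_{k,\ell}$ bounds the informations in Lemma 5 for $\tilde B$, when $S=S_\ell$ and $U\subset\{0,k-p+1,\dots,k\}$. It also bounds the information in (5) for $g=X_j$ with $j\in S_\ell$. Hence, uniformly in $\tilde B$ and for unrevealed $j\ge1$, $e$ and $e'$,
$$q_{X_j}(\tilde B)\to q,\qquad q_{X_e}(\tilde B)\to q^p,\qquad q_{X_0X_{e'}}(\tilde B)-q_{X_0}(\tilde B)\,q^{p-1}\to0.\tag{13}$$
The sets that contain a revealed index form a vanishing fraction.

Scaling the kernels of $C'$ from $0$ to $1$, and using (6), (12) and (13), we get
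$$\mathcal F(BC')-\mathcal F(B)\to-\tfrac{p-1}{2p}\langle\Lambda q^p\rangle.$$
Next fix $V\in\mathcal C$. Add to $B$ the observation $C''$ scaled by $s\in[0,1]$, together with $G((1-s)\Lambda q^{p-1}+V,X_0)$. By (13), the derivative of the free energy in $s$ tends to zero uniformly. At $s=0$ the component $X_0$ is decoupled. Therefore
$$\mathcal F\big(BC''G(V,X_0)\big)-\mathcal F(B)\to f_{\rm den}(\Lambda q^{p-1}+V).\tag{14}$$
Taking $V=0$ gives $\Delta_{k,\ell}\to f_{\rm RS}(q;\Lambda)$.

*The fixed point.* Subtract (14) at $V=0$ from (14) at $V=hc_\omega$, divide by $h$, and let $h\downarrow0$. The uniformity in Lemma 3(b) gives
$$\langle c_\omega q_{X_0}(BC'')\rangle\to\langle c_\omega\mathsf q(\Lambda q^{p-1})\rangle\quad\text{for every }\omega.$$
By symmetry $q_{X_0}(BC'')=q_{X_k}(BC'')$, which tends to $q$ by (13). So $q\in\Gamma(\Lambda)$, and $\liminf f_n\ge f_{\rm RS}(q;\Lambda)\ge\phi(\Lambda)$.

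For a general prior, apply this result to finer and finer roundings. By Lemma 3(a), a subsequence of their minimisers converges to an element of $\Gamma(\Lambda)$, and the potentials converge too. The claim follows from (8). ∎

## 3 Application to the optimal estimation error

### 3.1 Setting and result

Let $\mathrm{mmse}_n$ be the least mean-square error in estimating a given entry $X_e$, over all measurements of $B_n$. Put $Q_n:=q_{X_e}(B_n)$. Personick's formula [27] reads
$$\mathrm{mmse}_n=v^p-\hat Q_n(0).\tag{15}$$
Indeed, Lemma 1(b) at $u=0$ shows that no measurement does better. Equality is attained by measuring the observable $Y$ that solves $\frac12(\rho Y+Y\rho)=\rho_{X_e}$.

Replacing $\sigma(\theta)$ by $\sigma(\sqrt\lambda\,\theta)$ multiplies the kernel by the signal-to-noise ratio $\lambda$.

**Theorem 2 (Optimal error).** *Let $\Lambda\ne0$. For all but countably many $\lambda>0$, there is a minimiser $q_*$ for $\phi(\lambda\Lambda)$ such that $Q_n\to q_*^p$ locally uniformly. Consequently*
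$$\mathrm{mmse}_n\to v^p-\int\frac{q_*(\tau)^p}{\cosh\pi\tau}\,d\tau,$$
*and the outcome of the measurement (2) satisfies $\mathbb E(\mathbf X\cdot\mathbf X'/n)^p\to q_*(\tau)^p$.*

### 3.2 Proof of the error formula

We first record two inequalities that hold for every probe. For $W\in\mathcal C$, let $Q_n^W$ be the overlap of $X_e$ given $B_n\prod_eG(\gamma_nW,X_e)$. Propositions 1 and 2 apply to the kernel $\Lambda+W$. So Lemmas 3 and 1(b) give, for $V\in\mathcal C$,
$$\langle VQ_n^W\rangle-o(1)\le2p\big[\phi(\Lambda+W)-\phi(\Lambda+W+V)\big]\le\langle VQ_n^{W+V}\rangle+o(1).\tag{16}$$
For $0<a<1$, the partially erased probe $a\sigma(\theta)\oplus(1-a)$ has kernel $a\Lambda$. Replace such probes by the original ones, one at a time. At each step the other systems can be obtained from $B_n$ by a channel. Lemmas 2 and 1(b) therefore give
$$2p\big[\phi(a\Lambda)-\phi(\Lambda)\big]\le(1-a)\langle\Lambda Q_n\rangle+o(1).\tag{17}$$

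By Lemma 3(a), $\phi=\lim f_n$ is Lipschitz for $\|\cdot\|$. By Lemma 7(b), the function $\lambda\mapsto\phi(\lambda\Lambda)$ lies below a supporting line at each point. It is thus concave, and differentiable outside a countable set. After rescaling, assume it is differentiable at $1$, with derivative $-c/2p$.

Letting $a\uparrow1$ in (17) gives $\liminf\langle\Lambda Q_n\rangle\ge c$. Now fix $V\in\mathcal C$ and use the left inequality of (16) with $W=hV$ and increment $s\Lambda$. Letting $n\to\infty$, then $h\downarrow0$, then $s\downarrow0$ gives
$$\limsup_{h\downarrow0}\ \limsup_n\ \langle\Lambda Q_n^{hV}\rangle\le c.$$
The difference $d=Q_n^{hV}-Q_n$ satisfies $d\succeq0$, and we have shown that $\langle\Lambda d\rangle\to0$ in this iterated limit. Since $\hat\Lambda>0$ everywhere, (4) and compactness imply $d\to0$. By (16), every limit point $Q$ of $Q_n$ satisfies
$$\langle VQ\rangle=\lim_{h\downarrow0}\frac{2p}h\big[\phi(\Lambda)-\phi(\Lambda+hV)\big]\qquad(V\in\mathcal C).$$
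This determines $Q$, so $Q_n\to Q$.

Let $q$ and $q_h$ be minimisers at $\Lambda$ and $\Lambda+hV$. Lemma 7(b), used in both directions, gives
$$\langle Vq^p\rangle\le\frac{2p}h\big[\phi(\Lambda)-\phi(\Lambda+hV)\big]\le\langle Vq_h^p\rangle.$$
Take $V_0(\tau)=e^{-\tau^2}$, and let $q_*$ be a limit point of the corresponding $q_h$. By continuity, $q_*$ is a minimiser at $\Lambda$. We obtain $\langle V_0(Q-q_*^p)\rangle\le0$, while $\langle c_\omega(Q-q_*^p)\rangle\ge0$ for all $\omega$. Since $V_0$ is a mixture of the $c_\omega$ with positive density, all these quantities vanish. Hence $Q=q_*^p$. The consequences follow from (15) and (2). ∎

## 4 Application to the weak recovery threshold

### 4.1 Setting and result

Let $p=2$ and let $P_0$ be uniform on $\{-1,1\}$. A sequence of measurements with outcomes $\hat{\mathbf X}\in\{-1,1\}^n$ achieves *weak recovery* if $\liminf\mathbb E(\mathbf X\cdot\hat{\mathbf X}/n)^2>0$. A strategy is *separate* if it measures the systems one at a time in a fixed order. Each measurement has finitely many outcomes and may depend on the earlier ones.

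The usual quantum Fisher information of the probe is $J:=\hat\Lambda(0)$. Since $\hat c_\omega(0)=1/\cosh(\omega/2)$, we have $J\le\Lambda(0)$, with equality exactly when $\sigma$ and $\delta$ commute.

**Theorem 3 (Collective and separate thresholds).**

*(a) Weak recovery is possible if and only if $\Lambda(0)>1$. In that case the pretty good measurement achieves it.*

*(b) Weak recovery by a separate strategy is possible if and only if $J>1$.*

**Remark 3 (An unbounded gain).** Take a qubit whose Bloch vector has length $r\in(0,1)$ and is rotated in a plane by the angle $\sqrt\lambda\,\theta$. Then
$$\Lambda(\tau)=\frac{\lambda r^2}{\sqrt{1-r^2}}\cos\Big(\tau\ln\frac{1+r}{1-r}\Big),\qquad J=\lambda r^2.$$
The collective threshold is $\lambda=\sqrt{1-r^2}/r^2$ and the separate one is $\lambda=1/r^2$. Their ratio tends to zero as $r\to1$. The source of the gain is that a path of $k$ edges has kernel $\Lambda^k$, whose Fisher information has exponential rate $\Lambda(0)^k$ rather than $J^k$. A related advantage for two modes of weak thermal light is known in interferometry [28].

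### 4.2 Proof of the thresholds

*Impossibility in (a).* Let $\sigma_n$ be the product of the states $\sigma(0)$ over all edges. We have $I(\mathbf X;B_n)=\mathbb ED(\rho(\mathbf X)\|\sigma_n)-D(\rho\|\sigma_n)$, so $-\phi(\Lambda)=\lim\frac1nD(\rho\|\sigma_n)$. Relative entropy is at most the sandwiched Rényi divergence of order two [29]. With $\tilde{\mathbf X}$ an independent copy of $\mathbf X$, this gives
$$D(\rho\|\sigma_n)\le\ln\operatorname{tr}\big[\rho\sigma_n^{-1/2}\rho\sigma_n^{-1/2}\big]=\ln\mathbb E\prod_e\Big(1+\frac{\Lambda(0)}nX_e\tilde X_e+O(n^{-3/2})\Big).$$
The large deviation rate of a mean of uniform signs is at least $x^2/2+x^4/12$. Hence
$$0\le-\phi(\Lambda)\le\max_x\Big\{\frac{\Lambda(0)-1}2x^2-\frac{x^4}{12}\Big\}=\frac34(\Lambda(0)-1)_+^2.$$
Using (16) with $W=0$ and $V=s\Lambda$, we obtain
$$\limsup_n\langle\Lambda Q_n\rangle\le\frac3s\big((1+s)\Lambda(0)-1\big)_+^2\qquad(s>0).\tag{18}$$
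If $0<\Lambda(0)\le1$, let $s\downarrow0$. Then $Q_n\to0$ by (4) and compactness. If $\Lambda=0$, the same follows from (16) with $V=1$. By (15), every estimator satisfies $\mathbb E[X_e\hat X_e]\le\hat Q_n(0)^{1/2}\to0$, so weak recovery fails.

*Achievability in (a).* Fix $1<c<\Lambda(0)$. Along even $K$,
$$\widehat{\Lambda^K}(0)^{1/K}=\Big(\int\frac{\Lambda(\tau)^K}{\cosh\pi\tau}\,d\tau\Big)^{1/K}\to\Lambda(0).$$
By (3) we can therefore fix $K$ with $\Lambda^K\succeq c^K$. Put $q:=\sum_{k=0}^{K-1}(\Lambda/c)^k\in\mathcal C_0$. Then
$$\Lambda q-cq=c\big((\Lambda/c)^K-1\big)\succeq0.$$
A linear estimator gives the following bound, proved in Appendix C:
$$\mathsf q(R)\succeq\frac R{1+\mu(R)}\qquad(R\in\mathcal C_0).\tag{19}$$
Choose $s>0$ so small that $b:=1+s\mu(\Lambda q)<c$. Then $T(sq)\succeq s\Lambda q/b\succeq sq$. Integrating (6) and using (19) and (4),
$$f_{\rm RS}(sq;\Lambda)\le\frac{s^2}4\Big(\langle\Lambda q^2\rangle-\frac1b\langle(\Lambda q)^2\rangle\Big)\le\frac{s^2}4\Big(1-\frac cb\Big)\langle\Lambda q^2\rangle<0.$$
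Lemma 7(a) gives $\phi(\Lambda)<0$. Letting $a\downarrow0$ in (17) yields $\liminf\langle\Lambda Q_n\rangle>0$. Since $\langle\Lambda Q_n\rangle\le\Lambda(0)Q_n(0)$, the measurement (2) at $\tau=0$ achieves weak recovery.

*Proof of (b).* Measuring in an eigenbasis of the solution $Y$ of $\frac12(\sigma Y+Y\sigma)=\delta$ gives a commuting probe with Fisher information $J$ [17]. If $J>1$, part (a) applies to this classical model.

Suppose $J\le1$, and fix $J'>1$. Given the past and the signal, the outcome on an edge $e$ has a law $w_0(y)+X_ew_1(y)$. Uniformly in the measurement,
$$|w_1|\le O(n^{-1/2})\,w_0,\qquad\sum_y\frac{w_1^2}{w_0}\le\frac{J+o(1)}n.$$
The second bound is Lemma 1(b) at $u=0$ for a uniform bit. Given the other classical data, this outcome reduces the mean-square error of a target $g$ by
$$\operatorname{Cov}(g,X_e)^2\sum_y\frac{w_1^2}{w_0+\mathbb E[X_e]\,w_1},$$
where the moments are conditional on those data. For large $n$, a binary symmetric channel with $\sum_yw_1^2/w_0=J'/n$ gives at least this reduction.

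Replace the outcomes by such channels, from the last edge to the first. At each step the later data are no longer adaptive, so the comparison applies and the error does not increase. The final model is (1) with a commuting probe of kernel $J'$, for which $Q_n$ is constant. By (18), $\limsup Q_n$ tends to zero as $J'\downarrow1$. So (15) excludes weak recovery. ∎

## 5 Concentration of overlaps

We prove Lemma 5. The bound is uniform, so after doubling $\eta$ we may replace the Gaussian channels by finite approximations. Thus $B$ consists of revealed components and of full-rank systems in states $\sigma_\alpha+g_\alpha\delta_\alpha$, with
$$\sum_{\alpha\text{ depending on }X_i}\|g_\alpha\|_\infty^2\operatorname{tr}\big[\delta_\alpha^2\sigma_\alpha^{-1}\big]\le A\qquad\text{for every }i.$$
Let $\sigma_B$ be the product of the $\sigma_\alpha$ and of one copy of $\operatorname{diag}(P_0)$ for each revealed component. The following is proved in Section 6.

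**Proposition 3 (Concentration of the free energy).** *In the state $\rho_B$, the observable $\ln\rho_B-\ln\sigma_B$ has variance $O(n)$, with a constant depending only on $A$ and $P_0$.*

In this section $o(1)$ refers to an arbitrary sequence of instances with $\eta\to0$. Put $B':=\mathbf X_UB$. The chain rule gives $I(X_j;\mathbf X_{S\setminus j}|B')\le2\eta$.

A *label* is a variable $K$ with at most $|\operatorname{supp}P_0|^{2p}$ values, together with a state of $(K,\mathbf X_S,B')$. This state must be classical on $K$ and $\mathbf X_S$, and have the true marginal on $(\mathbf X_S,B')$. Let $\pi_k:=\mathbb P(K=k)$, and let a superscript $k$ denote conditioning on $K=k$. Put
$$q_S:=\frac1m\sum_{j\in S}q_{X_j}(B').$$

**Lemma 8 (Conditioning on a label).** *Uniformly over labels, $\sum_k\pi_k\|q_S^k-q_S\|=o(1)$.*

*Proof.* Fix $\omega$ and a probe $\sigma+\theta\delta$ with kernel $c_\omega$. For $j\in S$, add a system $C_j$ in the state $\sigma+\epsilon X_j\delta$, with $\epsilon$ small. Let $\varrho$ be the average state of $B'$ and all the $C_j$. Define
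$$\mathcal L:=\ln\varrho-\ln(\rho_{B'}\otimes\sigma^{\otimes m}),\qquad\mathcal D:=\operatorname{tr}\varrho\mathcal L=D(\varrho\|\rho_{B'}\otimes\sigma^{\otimes m}),$$
$$d:=\frac1m\sum_{j\in S}D(\rho_{B'C_j}\|\rho_{B'}\otimes\sigma).$$
Define $\mathcal D^k$ and $d^k$ as the same relative entropies for the conditioned states. Expanding the entropies gives
$$\mathcal D-md=\sum_jI(C_j;C_{<j}|B')\in[0,2m\eta].$$
The same identity shows that $md^k\le\mathcal D^k$. Also
$$\mathcal D^k=\operatorname{tr}\varrho^k\mathcal L+D(\varrho^k\|\varrho)-D(\rho_{B'}^k\|\rho_{B'}).$$
Combining these three facts,
$$d^k-d\le2\eta+\frac1m\operatorname{tr}\big[\varrho^k\,|\mathcal L-\mathcal D|\big]+\frac1mD(\varrho^k\|\varrho).$$

The observable $\mathcal L$ is a difference of two observables covered by Proposition 3, so $\operatorname{tr}\varrho|\mathcal L-\mathcal D|=O(\sqrt n)$. Moreover $\sum_k\pi_kD(\varrho^k\|\varrho)\le H(K)=O(1)$. Hence $\sum_k\pi_k(d^k-d)_+=O(\eta)$. Joint convexity of relative entropy gives $\sum_k\pi_kd^k\ge d$, and so $\sum_k\pi_k|d^k-d|=O(\eta)$.

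Lemma 2 now yields
$$\sum_k\pi_k\big|\langle c_\omega(q_S^k-q_S)\rangle\big|=O_\omega(\epsilon+\eta/\epsilon^2).$$
Take $\epsilon=\eta^{1/3}$, and apply the compactness principle to each function $\pi_k(q_S^k-q_S)$. ∎

**Lemma 9 (Decoupling from a label).** *Uniformly over labels and uniformly bounded functions $\chi(K)$, and locally uniformly in $\tau$,*
$$\frac1m\sum_{j\in S}q_{\chi X_j,X_j}(B')=\mathbb E[\chi]\,q_S+o(1).$$

*Proof.* Regard $(K,\mathbf X_S)$ as the signal. The states of $B'K$ are block diagonal, so Lemma 8 gives
$$\frac1m\sum_jq_{\chi X_j,X_j}(B'K)=\sum_k\pi_k\chi(k)\,q_S^k=\mathbb E[\chi]\,q_S+o(1).$$
Let $d_{g,g'}:=q_{g,g'}(B'K)-q_{g,g'}(B')$. The case $\chi=1$ shows that $\frac1m\sum_jd_{X_j,X_j}\to0$. By Lemma 1(b) and Cauchy–Schwarz, for each $u$,
$$\Big|\frac1m\sum_j\hat d_{\chi X_j,X_j}(u)\Big|\le O(1)\Big(\frac1m\sum_j\hat d_{X_j,X_j}(u)\Big)^{1/2}\to0.$$
Lemma 1(a) and the compactness principle finish the proof. ∎

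#### Proof of Lemma 5

Let $F(\rho,\rho'):=\|\sqrt\rho\sqrt{\rho'}\|_1$ be the fidelity. For a state on three systems $P,Q,B$, define a map from $B$ to $QB$ by
$$\mathcal R_\tau(Y):=\rho_{QB}^{1/2+i\tau}\rho_B^{-1/2-i\tau}\,Y\,\rho_B^{-1/2+i\tau}\rho_{QB}^{1/2-i\tau}.$$
Theorem 2.1 of [20], applied to the partial trace over $Q$ with their parameter equal to $-2\tau$, states that
$$I(P;Q|B)\ge-2\langle\ln F_\tau\rangle,\qquad F_\tau:=F\big(\rho_{PQB},\mathcal R_\tau(\rho_{PB})\big).$$
Take $P=\mathbf X_S$ and $Q=\mathbf X_U$. Then $e_\tau:=\sqrt{1-F_\tau^2}$ satisfies $\langle e_\tau\rangle\le\sqrt\eta$.

Fix $\tau$. For a value $a$ of $\mathbf X_U$, let $1_a$ be its indicator and put $A_a:=\rho_{1_a}^{1/2+i\tau}\rho^{-1/2-i\tau}$. Then $\mathcal R_\tau(Y)=\bigoplus_aA_aYA_a^*$. Apply this map to $B$, keeping the true $\mathbf X_U$ and $\mathbf X_S$. Its output plays the role of $B'$. Set $K:=(\mathbf X_U,a)$, and call $\tilde\zeta$ the resulting state of $(K,\mathbf X_S,B')$. Define
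$$\chi(K):=X_U\prod_{i\in U}a_i,\qquad Y_j:=\bigoplus_aY_{j,a},\qquad Y_{j,a}:=\rho_{1_a}^{-1/2+i\tau}\rho_{1_aX_j}\,\rho_{1_a}^{-1/2-i\tau}.$$
The operator $Y_j$ has norm at most $M$, and
$$A_a^*A_a=\rho^{-1/2+i\tau}\rho_{1_a}\rho^{-1/2-i\tau},\qquad A_a^*Y_{j,a}A_a=\rho^{-1/2+i\tau}\rho_{1_aX_j}\rho^{-1/2-i\tau}.$$
We therefore have the exact identities
$$q_{X_U}(B)(\tau)=\operatorname{tr}[\tilde\zeta\chi],\qquad q_{X_UX_j}(B)(\tau)=\operatorname{tr}[\tilde\zeta\,\chi X_jY_j].\tag{20}$$

The marginal of $\tilde\zeta$ on $(\mathbf X_S,B')$ has fidelity $F_\tau$ with the true state. By Uhlmann's theorem, the true state has an extension $\zeta$ to $K$ with $F(\zeta,\tilde\zeta)=F_\tau$. Dephasing $K$ and $\mathbf X_S$ preserves both $\tilde\zeta$ and the true marginal, and does not decrease fidelity. So we may take $\zeta$ to be a label, with $\|\zeta-\tilde\zeta\|_1\le2e_\tau$.

For this label, $\operatorname{tr}[\zeta\chi X_jY_j]=q_{\chi X_j,X_j}(B')(\tau)$. Lemma 9 and (20) give
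$$\frac1m\sum_jq_{X_UX_j}(B)(\tau)=q_{X_U}(B)(\tau)\,q_S(\tau)+O(e_\tau)+o(1).$$
The label depends on $\tau$, but Lemma 9 is uniform over labels. So the last error is bounded and tends to zero locally uniformly in $\tau$, and we may average over $\tau$. Finally $I(X_j;\mathbf X_U|B)\le\eta$, so (5) allows us to replace $B'$ by $B$ in $q_S$. ∎

## 6 Concentration of the free energy

We prove Proposition 3 by exposing the components one at a time. On operator-valued functions of $\mathbf X$, use the semi-inner product
$$(Y,Y'):=\mathbb E\operatorname{tr}\big[\rho(\mathbf X)Y(\mathbf X)^*Y'(\mathbf X)\big].$$
Call a system *early* if it depends only on $X_1,\dots,X_i$. Define $E_iY$ by taking the partial expectation of $Y(\mathbf X)$ in the conditional states of all the other systems, and then averaging over $X_{i+1},\dots,X_n$. Since $\rho(\mathbf X)$ is a product state, $E_i$ is the orthogonal projection onto functions of $X_1,\dots,X_i$ that act only on early systems.

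Let $Y:=\ln\rho_B-\ln\sigma_B$. Let $B_{-i}$ consist of the systems that do not depend on $X_i$, and let $Y_{-i}$ be the same observable for $B_{-i}$. Then $E_iY_{-i}=E_{i-1}Y_{-i}$. By orthogonality of the increments $E_i-E_{i-1}$,
$$\operatorname{Var}Y\le\sum_i(Y-Y_{-i},Y-Y_{-i})=\sum_i\operatorname{tr}\big[\rho_B(\ln\rho_B-\ln\tilde\rho_i)^2\big].$$
Here $\tilde\rho_i$ is the product of $\rho_{B_{-i}}$ with the reference states of the removed systems.

Let $(r_k,\psi_k)$ and $(\tilde r_l,\tilde\psi_l)$ be the eigenpairs of $\rho_B$ and $\tilde\rho_i$. Expanding in both bases as in [30], and using $\ln^2y\le y+1/y$, the $i$-th term equals
$$\sum_{k,l}r_k\,|\psi_k^*\tilde\psi_l|^2\ln^2(r_k/\tilde r_l)\le1+\operatorname{tr}\big[\rho_B^2\tilde\rho_i^{-1}\big].$$
The last trace is jointly convex in the two states, so we may bound it by conditioning on $\mathbf X$. It then factorises. The systems of $B_{-i}$ contribute $1$. Each removed probe contributes $1+g_\alpha^2\operatorname{tr}[\delta_\alpha^2\sigma_\alpha^{-1}]$, and a revealed $X_i$ contributes $1/P_0(X_i)$. The expected product is at most $e^A|\operatorname{supp}P_0|$. Summing over $i$ proves the proposition. ∎

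## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* Work in an eigenbasis of $\rho$, with eigenvalues $r_k>0$, and put $\omega_{kl}:=\ln(r_k/r_l)$. Then
$$q_{g,g'}(\tau)=\sum_{k,l}\frac{\overline{(\rho_g)_{kl}}\,(\rho_{g'})_{kl}}{\sqrt{r_kr_l}}\,e^{i\omega_{kl}\tau}.$$
For real $g=g'$ the weights are symmetric and nonnegative. So $q_g\in\mathcal C$, and $\mu(q_g)=\operatorname{tr}[\rho_g\rho^{-1}\rho_g]$. This is at most $\mathbb Eg^2$, because the block matrix with rows $(\rho,\rho_g)$ and $(\rho_g,\rho_{g^2})$ is positive semidefinite. The other bounds in (a) follow from Cauchy–Schwarz and $|\omega|\le2\cosh(\omega/2)$.

Part (b) is an instance of the monotonicity of Petz's metrics [31]; we include the argument. Fix $u$ and put $\mathcal J_\rho Y:=\frac12(e^{u/2}\rho Y+e^{-u/2}Y\rho)$. For complex $g$,
$$\hat q_{g,g}(u)=\operatorname{tr}\big[\rho_g^*\mathcal J_\rho^{-1}\rho_g\big]=\max_Y\big\{2\operatorname{Re}\operatorname{tr}[Y^*\rho_g]-\operatorname{tr}[Y^*\mathcal J_\rho Y]\big\}.\tag{21}$$
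The quadratic term is a positive combination of $\operatorname{tr}\rho YY^*$ and $\operatorname{tr}\rho Y^*Y$. Given an operator on $B'$, apply the adjoint of the channel to it. This preserves the linear term and, by the Schwarz inequality, does not increase the quadratic one. ∎

*Lemma 2.* For $\varrho>0$ and Hermitian $Y$, put
$$\|Y\|_\varrho^2:=\int_0^\infty\operatorname{tr}\big[Y(\varrho+z)^{-1}Y(\varrho+z)^{-1}\big]dz=\big\langle\operatorname{tr}[Y\varrho^{-1/2+i\tau}Y\varrho^{-1/2-i\tau}]\big\rangle.$$
The two expressions agree because $\langle c_\omega\rangle=\frac{\omega/2}{\sinh(\omega/2)}$. This quantity is decreasing and homogeneous of degree $-1$ in $\varrho$. If $\pm Y\le a\varrho$, then $\|Y\|_\varrho^2\le\operatorname{tr}Y\varrho^{-1}Y\le a^2$. If moreover $Y$ is traceless and $a\le\frac12$, Taylor's formula gives
$$D(\varrho+Y\|\varrho)=\int_0^1(1-s)\|Y\|_{\varrho+sY}^2\,ds=\tfrac12\|Y\|_\varrho^2\,(1+O(a)).$$

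Take $\varrho=\rho_B\otimes\sigma$. Then $\rho_{BC}=\varrho+\epsilon\rho_g\otimes\delta+\Xi$, with $\pm\rho_g\otimes\delta\le O(1)\varrho$ and $\pm\Xi\le O(\epsilon^2)\varrho$. Since $\|\rho_g\otimes\delta\|_\varrho^2=\langle\Lambda q_g\rangle$, the first expansion follows. The second follows from
$$I(\mathbf X;C|B)=\mathbb ED(\sigma(\epsilon g)\|\sigma)-D(\rho_{BC}\|\rho_B\otimes\sigma).$$

For (5), take a probe with kernel $c_\omega$. Then
$$I(\mathbf X;C|B)-I(\mathbf X;C|BC')=I(C;C'|B)\in[0,I(g;C'|B)].$$
Hence $|\langle c_\omega(q_g(BC')-q_g(B))\rangle|\le2\epsilon^{-2}I(g;C'|B)+O_\omega(\epsilon)$. The compactness principle gives the claim. ∎

## Appendix B: Proof of Lemma 3

A *batch* $C$ is a finite collection of observations $\sigma_i(\epsilon_ig)$, with probes taken from a fixed finite list. Its size is $h=\sum_i\epsilon_i^2$ and its kernel is $W=\sum_i\epsilon_i^2\Lambda_i$. Add its members one at a time. By Lemma 2 they carry total information $O(h)$, so by (5) the overlap moves by at most $\kappa(O(h))$. Therefore, uniformly in $B$,
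$$I(\mathbf X;C|B)=\tfrac12\langle W(\mathbb Eg^2-q_g(B))\rangle+o(h).\tag{22}$$

Consider $G_N(R,g)$ and $G_{N'}(R',g')$, built from any probes with kernels $R,R'\in\mathcal C_0$. Split each into $K$ nearly equal batches, and exchange the batches one at a time. By (2), $|q_g-q_{g'}|\le2b\|g-g'\|_\infty$. So (22) bounds the total change of information by
$$b^2\|R-R'\|+2bR(0)\|g-g'\|_\infty+K\,o(1/K)+O\big(K/\min(N,N')\big),$$
whatever other observations are present. Let $N,N'\to\infty$ and then $K\to\infty$. This proves that the limit exists, does not depend on the probes, and satisfies the stated Lipschitz bound. Batches that mix two probes give additivity in the same way.

For $R\in\mathcal C$, let $R_k\in\mathcal C_0$ be obtained by deleting the frequencies above $k$ and rounding the others down to multiples of $1/k$. Then $R_k\to R$ and $\mu(R_k)\le\mu(R)$. The Lipschitz bound extends the information to $\mathcal C$.

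By Lemma 2, $\langle c_\omega(\mathbb Eg^2-q_g(B))\rangle$ is the limit of $2\epsilon^{-2}I(\mathbf X;C|B)$ for a probe $C$ with kernel $c_\omega$, uniformly in $B$. It therefore inherits convergence and continuity from the information. The compactness principle then gives the assertions on overlaps in (a).

Part (b) is the limit of (22). By additivity, it gives a continuous right derivative in each direction $V\in\mathcal C_0$. The integrated formula extends to $V\in\mathcal C$ by continuity. So the information at the kernel $sR+s'R'$ has continuous partial derivatives in $s,s'\ge0$, which gives (c). ∎

## Appendix C: Two properties of the scalar channel

*Proof of Lemma 4.* First let $R,R'\in\mathcal C_0$, and fix $u$. Let $B$ be any observation of the scalar $X$. Let $C$ be the observation $\sigma+\epsilon X\delta$, for a probe with kernel $R$. Put
$$Y_0:=\mathcal J_\rho^{-1}\rho_X,\qquad Z:=\rho_{X^2}-\mathcal J_{\rho_X}Y_0.$$
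In the problem (21) for $BC$, the operator $Y_0\otimes1$ has value $\hat q_X(B)(u)$. Its residual is
$$(\rho_{BC})_X-\mathcal J_{\rho_{BC}}(Y_0\otimes1)=\epsilon\,Z\otimes\delta.$$
As quadratic forms, $\mathcal J_{\rho_{BC}}$ lies between $(1\pm O(\epsilon))\mathcal J_{\rho\otimes\sigma}$. Completing the square gives
$$\hat q_X(BC)(u)-\hat q_X(B)(u)=\epsilon^2(1+O(\epsilon))\sum_{k,l}\frac{|Z_{kl}|^2}{\sqrt{r_kr_l}}\,\hat R(u+\omega_{kl}).$$
By (3), the sum is at most $\mu(R)\operatorname{tr}[Z^*\mathcal J_\rho^{-1}Z]$. This is at most $4M^4\mu(R)$, because $\pm\mathcal J_{\rho_X}\le M\mathcal J_\rho$. The sum does not decrease when $R$ is replaced by $R'\succeq R$.

Hence exchanging one system of $G_N(R,X)$ for one of $G_N(R',X)$ lowers $\hat q_X(u)$ by at most $O(N^{-3/2})$. Exchanging all $N$ and letting $N\to\infty$ proves the lemma on $\mathcal C_0$.

In general, use the approximations $R_k,R_k'$ of Appendix B. Rounding a frequency changes $\hat c_\omega$ by a factor between $e^{-1/2k}$ and $e^{1/2k}$, and the deleted mass tends to zero. By (3), $R_k\preceq R'_k+\epsilon_k$ for constants $\epsilon_k\to0$. Continuity of $\mathsf q$ finishes the proof. ∎

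*Proof of (19).* Here $\mathbb EX=0$ and $\mathbb EX^2=1$. The operator $Y_1:=\mathcal J_\sigma^{-1}\delta$ satisfies $\operatorname{tr}\sigma Y_1=0$ and $\operatorname{tr}Y_1^*\delta=\hat R(u)$. On $G_N(R,X)$, let $Y$ be $N^{-1/2}$ times the sum of the $N$ copies of $Y_1$. Then
$$\operatorname{tr}[Y^*\rho_X]=\hat R(u),\qquad\operatorname{tr}[Y^*\mathcal J_\rho Y]\le\hat R(u)+\cosh(u/2)\hat R(u)^2\le\hat R(u)\,(1+\mu(R)),$$
where the last step uses (3). Optimising over multiples of $Y$ in (21) gives the bound. ∎
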